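\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{High excursions of Gaussian fields with product covariance: a factorization and its limits.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} Gaussian fields are studied whose covariance is the product of the covariances of two bounded centered Gaussian fields of maximal variance one. If one of the two covariances stays away from $-1$, the high excursion probability is shown to factorize asymptotically, up to an explicit constant. No regularity of variances, correlations or maximum variance sets is needed. The constant equals one if one factor is continuous on a compact set, and in general it can be any number in $(0,1]$. For H\"older factors the relative error at level $u$ is $O(u^{-2}\log^2u)$. Examples show that this order cannot be improved and that for continuous factors there is no rate at all. The results apply to $\chi$ and Bessel processes and to their analogues for arbitrary norms.

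\medskip
\textbf{Keywords:} Gaussian field; large excursion; Gaussian vector process; product covariance; Chevet's inequality; Ehrhard's inequality.

\section{Introduction.}

This work starts from the paper \cite{P} by Piterbarg, where exact excursion asymptotics are obtained for Gaussian fields whose variance is maximal on a submanifold. That paper assumes a smooth maximum variance set, a finite Dudley integral, a locally homogeneous and regularly varying correlation, and a limit for the rescaled variance. Its motivating examples are norms of Gaussian vector processes, which duality turns into fields on a cylinder. When the coordinates are weighted independent copies of one process, as for $\chi$ processes, Bessel processes and bridges, and their fractional versions, the covariance on the cylinder is a product. We ask how far the assumptions can be weakened for such fields.

Let $Z$ have the product of the covariances of $X$ and $Y$, both of maximal variance one, and let $\Psi$ be the standard normal tail. The answer concerns the relation
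\begin{equation}\label{product}
P(\sup Z>u)\sim\frac{P(\sup X>u)\,P(\sup Y>u)}{\Psi(u)},\qquad u\to\infty .
\end{equation}
Suppose that the covariance of $X$ stays away from $-1$. We prove that (\ref{product}) holds whenever both factors are bounded and one of them is continuous on a compact set. So, for the reduction to the two factors, all the assumptions listed above can be dropped. Continuity cannot be dropped, and we compute the constant by which (\ref{product}) fails without it. We also bound the remainder and show by examples that its order is optimal.

Instances of (\ref{product}) can be read off from many known formulas, in which the two sides are computed separately. See \cite{chi,HJ} for $\chi$ processes, \cite{Bai} for $\ell^p$ norms, \cite{PR} for Bessel processes and \cite{Qiao} for $\chi$ fields on manifolds. They reflect the factorization of Pickands' constants, \cite[Lemma 6.4]{book}. These results use the double sum method and need power-type or regularly varying local expansions; the present state of that method is described in \cite{DHR}. For arbitrary factors, the closest result known to us is Chevet's inequality \cite{Chevet}, in Gordon's form \cite{Gordon}. It is a one-sided comparison of $Z$ with a sum of two independent fields. Relation (\ref{product}) may be viewed as its asymptotically exact counterpart at high levels.

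\subsection{Setting.}

All fields are centered Gaussian. Suprema are taken over countable mean square dense subsets, so parameter sets may be regarded as countable. For a field $X(s)$, $s\in S$, let $R_X$, $\sigma_X$ and $r_X$ be its covariance, standard deviation and correlation. Put
\[
P_X(E;u)=P(\sup_{E}X>u),\qquad P_X(u)=P_X(S;u).
\]
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\Psi=1-\Phi$.

\begin{condition}\label{C1}
The field is a.s.\ bounded and the supremum of its variance equals $1$.
\end{condition}

Let $X(s)$, $s\in S$, and $Y(t)$, $t\in T$, satisfy Condition \ref{C1}. Let $Z$ be the field on $S\times T$ with
\[
EZ(s,t)Z(s',t')=R_X(s,s')R_Y(t,t').
\]
Its increment variances are at most twice the sums of those of $X$ and $Y$. By the Sudakov--Fernique inequality, $Z$ also satisfies Condition \ref{C1}. Our object is the ratio
\[
\Pi(u)=\frac{P_Z(u)\Psi(u)}{P_X(u)P_Y(u)} .
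\]

\begin{condition}\label{C2}
There is $\varrho\in(0,1)$ such that $R_X(s,s')\ge-\varrho$ for all $s,s'$.
\end{condition}

This is required of one factor only, and it prevents double counting. If both fields consist of two variables $\pm\xi$, then $\Pi\equiv1/2$.

Define $\delta_X(u)$, for large $u$, by
\[
P_X(u)=\Psi(u-\delta_X(u)).
\]
This function is nonincreasing and has a limit $a_X\ge0$, the classical correction term in Gaussian large deviations, see \cite{Lif}. Subsection 1.3 recalls why $a_X=0$ for continuous fields. Theorem \ref{T1} below states that, under Conditions \ref{C1} and \ref{C2},
\[
\Pi(u)\to e^{-a_Xa_Y}.
\]

\subsection{Examples. Norms of vector processes.}

Let $G$ be a centered Gaussian vector in a separable Banach space, with $\sup_{\|v\|\le1}E\langle v,G\rangle^2=1$. Let $\mathbf X(s)$ be a Gaussian process in this space with
\[
E\langle v,\mathbf X(s)\rangle\langle v',\mathbf X(s')\rangle
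=R_X(s,s')\,E\langle v,G\rangle\langle v',G\rangle .
\]
In $\mathbb R^d$ one may take $\mathbf X=(b_1X_1,\dots,b_dX_d)$, with independent copies $X_j$ of $X$. The field $Y(v)=\langle v,G\rangle$ is continuous on the dual unit ball, which is compact and metrizable in the weak$^*$ topology. Hence $a_Y=0$, and Theorem \ref{T2} gives
\begin{equation}\label{norm}
P(\sup_s\|\mathbf X(s)\|>u)\sim\frac{P(\sup_s|X(s)|>u)}{2\Psi(u)}\,P(\|G\|>u)
\end{equation}
for every such $G$ and every $X$ satisfying Condition \ref{C1}.

\textbf{Example. $\chi$ processes.} For the Euclidean norm and $b_j=1$,
\[
P\Big(\sup_s\sum_{j=1}^dX_j^2(s)>u^2\Big)\sim
\frac{\sqrt{2\pi}}{2^{d/2}\Gamma(d/2)}\,u^{d-1}P(\sup_s|X(s)|>u).
\]
The correlation of $X$ may be logarithmic or oscillating, and its variance may be maximal on an arbitrary set.

\textbf{Example. Bessel process and bridge.} For Brownian motion on $[0,1]$ the fraction in (\ref{norm}) tends to $2$. For the Bessel process the right side is therefore equivalent to $2^{2-d/2}u^{d-2}e^{-u^2/2}/\Gamma(d/2)$. (The formula displayed in \cite[Section 1.2]{P} has $\pi^{(d-1)/2}$ in place of this factor $2$; the case $d=1$ confirms the value $2$.) If $\mathbf B$ is the Brownian bridge associated with $G$, then in any norm
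\[
P(\max_{[0,1]}\|\mathbf B\|>u)\sim2\sqrt{2\pi}\,u\,P(\|G\|>2u).
\]

\subsection{Tools. Gaussian convexity.}

We use the inequalities of Slepian and Sudakov--Fernique, and the following standard consequence of Ehrhard's inequality \cite{Ehr} and the Gaussian isoperimetric inequality. All of them can be found in \cite{Lif}.

\begin{lemma}\label{L1}
Let $h=\sup_x(G_x-m_x)$ be a.s.\ finite, where $G$ is a centered Gaussian field with variances at most $\sigma^2$ and the $m_x$ are numbers. Then $z(v)=\Phi^{-1}(P(h\le v))$ is concave, and
\[
z(v')\ge z(v)+(v'-v)/\sigma\quad\text{for }v'>v .
\]
Equivalently, $h$ is distributed as $\psi(\xi)$, where $\xi$ is standard normal and $\psi$ is convex, nondecreasing and $\sigma$-Lipschitz.
\end{lemma}

By Jensen's inequality $\psi(0)\le Eh$, so
\begin{equation}\label{borell}
P(h>v)\le\Psi((v-Eh)/\sigma),\qquad v\ge Eh.
\end{equation}
We shall also use that $\Psi(x+y)\le e^{-xy}\Psi(x)$ for $y\ge0$, and that for bounded $y$,
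\begin{equation}\label{mills}
\Psi(u-y)=\Psi(u)\exp\big(uy-y^2/2+O(|y|/u)\big).
\end{equation}

Under Condition \ref{C1} we have $P_X\ge\Psi$, so $\delta_X\ge0$. By Lemma \ref{L1}, $\delta_X$ is nonincreasing, and by (\ref{mills}),
\begin{equation}\label{log}
\log(P_X(u)/\Psi(u))=(u+O(1))\,\delta_X(u).
\end{equation}
Suppose that $X$ has continuous paths on a compact metric space. For each $\epsilon>0$ the space is a finite union of sets on which $E\sup X\le\epsilon$. Then (\ref{borell}) gives $a_X\le\epsilon$, and hence $a_X=0$.

The proof of the factorization uses no splitting into small blocks and no limit field. We change the correlations by terms of second order so that the product becomes a sum. Lemma \ref{L1} then reduces the problem to one about three normal variables. Below, $C$ and $c$ are positive constants which do not depend on $u$ and may change from line to line.

\section{The informative set.}

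\begin{lemma}\label{L2}
Let $a\ge0$, $u\ge5a$, $u>0$, $\eta>0$ and $\kappa\ge40\eta/u$. Let $h$ be as in Lemma \ref{L1}, with $\sigma=(1+\kappa)^{-1}$ and $P(h>u/2)\le\Psi(u/2-a-\eta)$. Then
\[
P(h>u)\le e^{-\kappa u^2/5}\,\Psi(u-a).
\]
\end{lemma}

\textbf{Proof.} By Lemma \ref{L1},
\[
z(u)\ge u/2-a-\eta+(1+\kappa)u/2\ge u-a+\kappa u/4 .
\]
Hence $P(h>u)\le e^{-(u-a)\kappa u/4}\Psi(u-a)$, and $u-a\ge4u/5$. $\square$

\medskip
The next statement plays the role of \cite[Lemma 1]{P}. It needs no entropy condition.

\begin{proposition}\label{P1}
Let $W$ satisfy Condition \ref{C1}, let $u$ be large, and let $\eta\ge\delta_W(u/2)-a_W+u^{-1}\log u$. Put $m_x=u(1/\sigma_W(x)-1)$. Let $I$ be a set which contains $\{m_x\le40\eta\}$ and on which $\sigma_W>0$. Then $h=\sup_{x\in I}(W(x)/\sigma_W(x)-m_x)$ satisfies
\[
P(h>u/2)<\Psi(u/2-a_W-\eta),\qquad 1-u^{-8}\le\frac{P(h>u)}{P_W(u)}\le1 .
\]
\end{proposition}

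\textbf{Proof.} Since $u/2+m_x\ge u/(2\sigma_W(x))$, we have
\[
P(h>u/2)\le P_W(u/2)<\Psi(u/2-a_W-\eta).
\]
Further, $P(h>u)=P_W(I;u)$. Apply Lemma \ref{L2}, with $\kappa=40\eta/u$, to the supremum of $W$ outside $I$. This supremum exceeds $u$ with probability at most $u^{-8}\Psi(u-a_W)\le u^{-8}P_W(u)$. $\square$

\section{Exact asymptotics.}

\textbf{A comparison lemma.} The following lemma takes the place of Pickands' lemma. Its proof starts from the Plackett--Slepian interpolation formula, see \cite{book}. The estimate for distant pairs adapts to faces of codimension two the argument by which Nazarov \cite{Naz} bounded Gaussian perimeters.

\begin{lemma}\label{L3}
Fix $a\ge0$ and $C_0>0$. Let $u$ be large and $u^{-1}\log u\le\eta\le1$. Let $G^0,G^1$ be Gaussian fields of unit variance on a countable set $I$, with correlations satisfying
\begin{equation}\label{second}
r^0\le r^1\le r^0+C_0(1-r^1)^2 .
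\end{equation}
Let $0\le m_x\le100\eta$ and $h^i=\sup_I(G^i_x-m_x)$. If $P(h^0>u/2)<\Psi(u/2-a-\eta)$, then
\[
0\le P(h^0>u)-P(h^1>u)\le C\eta(a+\eta)P(h^0>u)+Cu^{-6}\Psi(u-a).
\]
The constant $C$ and the lower threshold for $u$ depend only on $a$ and $C_0$.
\end{lemma}

\textbf{Proof.} The left inequality is Slepian's. By monotone convergence we may take $I$ finite. We may also take both matrices nonsingular. Indeed, replacing $r^i$ by $(1-\epsilon)r^i+\epsilon\,\mathrm{Id}$ preserves the hypotheses for small $\epsilon$, with $2C_0$ in place of $C_0$, and one can let $\epsilon\to0$ at the end.

For $\theta\in[0,1]$ let $G$ have the correlation $r=(1-\theta)r^0+\theta r^1$, and put $h=\max(G_x-m_x)$. By Slepian's inequality,
\begin{equation}\label{slep}
P(h>v)\le P(h^0>v)\quad\text{for all }v .
\end{equation}
Let $F$ be the joint distribution function of $G$. Denote by $F_x$ and $F_{xy}$ its partial derivatives at the point with coordinates $b_x=u+m_x$. Then $F_x\ge0$, and $F_{xy}\ge0$ for $x\ne y$. Since $1-r^1\le1-r$, the interpolation formula gives
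\begin{equation}\label{plackett}
-\frac{d}{d\theta}P(h>u)=\frac12\sum_{x\ne y}(r^1_{xy}-r^0_{xy})F_{xy}
\le C\sum_{x\ne y}(1-r_{xy})^2F_{xy}.
\end{equation}
Define $\kappa_{xy}$ by $(1+r_{xy})/2=(1+\kappa_{xy})^{-2}$, and put $\kappa=40\eta/u$. Call a pair close if $\kappa_{xy}<\kappa$, and distant otherwise.

\emph{Close pairs.} The density $\phi$ of $G$ satisfies $\sum_yr_{xy}\partial_y\phi(g)=-g_x\phi(g)$. Integration over the face $\{g_x=b_x,\ g_y\le b_y\text{ for }y\ne x\}$ gives $\sum_yr_{xy}F_{xy}=-b_xF_x$. The density $p$ of $h$ satisfies $p(u)=\sum_xF_x$ and $p'(u)=\sum_{x,y}F_{xy}$. Therefore
\begin{equation}\label{ties}
\sum_{x\ne y}(1-r_{xy})F_{xy}=p'(u)+\sum_xb_xF_x\le p'(u)+(u+100\eta)p(u).
\end{equation}
Let $z$ be the function of Lemma \ref{L1} for $h$. By (\ref{slep}), $z(u/2)\ge u/2-a-\eta\ge0$. Hence $z(u)\ge u-a-\eta$. Considering a single point of $I$, we also get $z(u)\le u+100\eta$. By Lemma \ref{L1},
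\[
1\le z'(u)\le2(z(u)-z(u/2))/u\le3,\qquad z''(u)\le0 .
\]
Since $p=\varphi(z)z'$, it follows that
\[
p(u)\le CuP(h>u),\qquad p'(u)\le-z(u)z'(u)p(u)\le-(u-a-\eta)p(u).
\]
So the sum (\ref{ties}) is at most $Cu(a+\eta)P(h^0>u)$. For a close pair $1-r_{xy}\le4\kappa$. Thus close pairs contribute to (\ref{plackett}) at most $C\eta(a+\eta)P(h^0>u)$.

\emph{Distant pairs.} Write $G_x=\langle e_x,g\rangle$, where $g$ is standard normal in $\mathbb R^I$ and the $e_x$ are linearly independent unit vectors. Consider the polyhedron $\{w:\langle e_x,w\rangle\le b_x\text{ for all }x\}$. Let $E_{xy}$ be the face on which exactly the constraints $x$ and $y$ are equalities, and put
\[
N_{xy}=\{w+se_x+te_y:\ w\in E_{xy},\ s,t>0\}.
\]
The point of the polyhedron nearest to $w+se_x+te_y$ is $w$. So these sets are disjoint for different unordered pairs. The integral of the standard normal density over $E_{xy}$ is $(1-r_{xy}^2)^{1/2}F_{xy}$, and the Jacobian in $(s,t)$ is $(1-r_{xy}^2)^{1/2}$. Hence
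\begin{align*}
P(g\in N_{xy})&=(1-r_{xy}^2)F_{xy}\int_0^\infty\!\!\int_0^\infty
e^{-sb_x-tb_y-|se_x+te_y|^2/2}\,ds\,dt\\
&\ge cu^{-2}(1+\kappa_{xy})^{-2}(1-r_{xy})F_{xy}.
\end{align*}
If $g\in N_{xy}$, the variable $H_{xy}=(G_x-m_x+G_y-m_y)/2$ exceeds $u$. It has standard deviation $(1+\kappa_{xy})^{-1}$, and $H_{xy}\le h$. By (\ref{slep}), Lemma \ref{L2} applies to the maximum of $H_{xy}$ over the pairs with $2^j\kappa\le\kappa_{xy}<2^{j+1}\kappa$. Since $\kappa u^2/5\ge8\log u$, we obtain
\[
\sum_{\rm distant}(1-r_{xy})F_{xy}\le Cu^2\sum_{j\ge0}4^ju^{-8\cdot2^j}\Psi(u-a)\le Cu^{-6}\Psi(u-a).
\]
It remains to use $1-r_{xy}\le2$ and to integrate (\ref{plackett}) over $\theta$. $\square$

\subsection{The case without antipodal points.}

\begin{theorem}\label{T1}
Let $X$ and $Y$ satisfy Condition \ref{C1}, and let $X$ satisfy Condition \ref{C2}. Put $a=a_X$, $b=a_Y$ and
\[
\eta_0=(\delta_X(u/2)-a)+(\delta_Y(u/2)-b)+u^{-1}\log u .
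\]
Then, as $u\to\infty$, we have $\eta_0\to0$ and
\[
\Pi(u)=e^{-ab}\big(1+O(\eta_0(a+b+\eta_0))\big).
\]
In particular, (\ref{product}) holds if and only if $a_Xa_Y=0$.
\end{theorem}

\textbf{Proof.} Put
\[
\eta=\eta_0+\delta_Z(u/2)-a_Z,\qquad\Delta=\eta+a+b+a_Z .
\]
Then $\eta_0\le\eta\to0$ and $\eta\Delta\ge u^{-2}$. Write $A\simeq B$ if $A=B(1+O(\eta\Delta))$.

\emph{Step 1. From the product to a sum.} Let $m_s=u(1/\sigma_X(s)-1)$ and $S_u=\{m_s\le40\eta\}$. Define $m_t$ and $T_u$ in the same way for $Y$. On $S_u\times T_u$ the corresponding function for $Z$ is
\begin{equation}\label{mst}
m_{st}=m_s+m_t+m_sm_t/u\le100\eta ,
\end{equation}
and outside this set it exceeds $40\eta$. So Proposition \ref{P1} applies to $X$, $Y$ and $Z$ with the sets $S_u$, $T_u$ and $S_u\times T_u$.

Fix $\lambda>0$ by $1-2\lambda^2=(1+\varrho)/2$. For large $u$ we have $r_X\ge-(1-2\lambda^2)$ on $S_u$. Put $\gamma_1=1-r_X$, $\gamma_2=1-r_Y$ and
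\[
\tilde r_i=1-\lambda^2+\lambda^2e^{-\gamma_i/\lambda^2},\qquad
\tilde r=\tilde r_1+\tilde r_2-1 .
\]
By Schur's theorem $e^{-\gamma_i/\lambda^2}$ is a correlation function. Hence so are $\tilde r_1$, $\tilde r_2$ and $\tilde r$. Since $0\le\gamma_i\le2$,
\[
0\le\tilde r_i-(1-\gamma_i)\le C\gamma_i^2,\qquad1-\tilde r_i\ge c\gamma_i .
\]
Thus $(r_X,\tilde r_1)$ and $(r_Y,\tilde r_2)$ satisfy (\ref{second}). The same bounds give $\tilde r-r_Xr_Y\le C(\gamma_1^2+\gamma_2^2)\le C(1-\tilde r)^2$.

We also have $r_Xr_Y\le\tilde r$. If $r_X,r_Y\ge0$, then $r_Xr_Y\le e^{-\gamma_1-\gamma_2}\le\tilde r$, by the inequality between the geometric and arithmetic means with weights $1-2\lambda^2,\lambda^2,\lambda^2$. Otherwise $r_Xr_Y\le1-2\lambda^2\le\tilde r$. So $(r_Xr_Y,\tilde r)$ satisfies (\ref{second}) too.

Let $U$ and $V$ be independent fields of unit variance with correlations $e^{-\gamma_1/\lambda^2}$ and $e^{-\gamma_2/\lambda^2}$. Put
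\[
A=\sup_{S_u}(\lambda U(s)-m_s),\qquad B=\sup_{T_u}(\lambda V(t)-m_t).
\]
On $S_u$ the increment variances of $\lambda U$ are at most those of $X/\sigma_X$, and hence at most those of $2X$. So $EA\le C$, and likewise $EB\le C$.

Let $\zeta_0,\zeta_1,\zeta_2$ be independent standard normal variables. By Lemma \ref{L1}, $(A,B)$ is distributed as $(\lambda\zeta_1+\alpha(\zeta_1),\lambda\zeta_2+\beta(\zeta_2))$. Here $\alpha,\beta$ depend on $u$, are convex, have slopes in $[-\lambda,0]$, and satisfy $\alpha(0),\beta(0)\le C$. They are nonnegative because $\inf m_s=\inf m_t=0$. Put
\[
N=\sqrt{1-2\lambda^2}\,\zeta_0+\lambda\zeta_1+\lambda\zeta_2,\qquad
Q(v)=P(N+\alpha(\zeta_1)+\beta(\zeta_2)>v).
\]
Let $Q_1$ be the same probability with $\beta\equiv0$, and $Q_2$ the one with $\alpha\equiv0$. Proposition \ref{P1}, Lemma \ref{L3} and (\ref{mst}) give
\begin{equation}\label{reduction}
P_X(u)\simeq Q_1(u),\qquad P_Y(u)\simeq Q_2(u),\qquad P_Z(u)\simeq Q(v)
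\end{equation}
for some $v\in[u,u+1600\eta^2/u]$. Below, $v$ is any point of this interval.

\emph{Step 2. Conditioning.} Write $\zeta_i=\lambda N+\omega_i$, $i=1,2$. The pair $(\omega_1,\omega_2)$ is independent of the standard normal variable $N$. The event defining $Q(v)$ implies
\[
\sqrt{1-2\lambda^2}\,\zeta_0+\lambda\zeta_1^++\lambda\zeta_2^+\ge u-C .
\]
The closed set $\{\sqrt{1-2\lambda^2}\,\zeta_0+\lambda\zeta_1^++\lambda\zeta_2^+\ge1\}\subset\mathbb R^3$ has a unique point nearest to the origin. This point has norm $1$, and there $\omega_1=\omega_2=0$. Hence the part of the event on which $\max_i|\omega_i|>\lambda u/8$ has probability at most $e^{-cu^2}\Psi(u)$.

Now let $\max_i|\omega_i|\le\lambda u/8$. Given $\omega_1,\omega_2$, the event is $\{N>n\}$, where
\begin{equation}\label{n}
n+\alpha(\lambda n+\omega_1)+\beta(\lambda n+\omega_2)=v .
\end{equation}
Indeed, the left side increases in $n$ with slope at least $1-2\lambda^2$. Since $0\le\alpha,\beta\le C$ on $[0,\infty)$, we have $v-2C\le n\le v$. So both arguments in (\ref{n}) lie in $[x_1,2\lambda u]$, where $x_1=3\lambda u/4$. All of this applies to $Q_1$ and $Q_2$ as well.

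\emph{Step 3. The functions $\alpha$ and $\beta$ are almost constant.} By (\ref{reduction}) and Step 2,
\[
(1-o(1))\Psi(u-a)\le Q_1(u)\le\Psi(u-\alpha(x_1))+e^{-cu^2}\Psi(u).
\]
By (\ref{mills}), this gives $\alpha(x_1)\ge a-\eta$ for large $u$.

Next put $w=u/2$ and $x_0=\lambda w$. Proposition \ref{P1} and Slepian's inequality give $Q_1(w)\le\Psi(w-a-\eta)$. Restricting to $\zeta_1>x_0$, we get
\[
Q_1(w)\ge\Psi(x_0)\,\Psi\Big(\frac{(1-\lambda^2)w-\alpha(x_0)}{\sqrt{1-\lambda^2}}\Big)
\ge cw^{-2}e^{-w^2/2+w\alpha(x_0)} .
\]
Hence $\alpha(x_0)\le a+C\eta$. By convexity, the slopes of $\alpha$ to the right of $x_1$ are at most $(\alpha(x_0)-\alpha(x_1))/(x_1-x_0)$ in absolute value. Therefore
\begin{equation}\label{flat}
|\alpha(x)-\alpha(x')|\le C\eta|x-x'|/u,\quad\alpha(x)=a+O(\eta),\qquad x,x'\in[x_1,2\lambda u].
\end{equation}
The same holds for $\beta$, with $b$ in place of $a$.

\emph{Step 4. Factorization.} By (\ref{n}) and (\ref{flat}), $u-n=a+b+O(\eta)=O(\Delta)$. Using (\ref{flat}) once more, we get
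\[
u-n=\alpha(\lambda u+\omega_1)+\beta(\lambda u+\omega_2)+O(\eta\Delta/u).
\]
Also $(u-n)^2=(a+b)^2+O(\eta\Delta)$. Put
\[
f_1(\omega)=\exp\big(u\alpha(\lambda u+\omega)-a^2/2\big)\,\mathbf 1\{|\omega|\le\lambda u/8\},
\]
and define $f_2$ in the same way from $\beta$ and $b$. By (\ref{flat}),
\[
|f_i(\omega)/f_i(0)-1|\le e^{C\eta|\omega|}-1+\mathbf 1\{|\omega|>\lambda u/8\}.
\]
So $f_i(\omega_i)/f_i(0)-1$ has $L^2$ norm $O(\eta)$, and the covariance of these two variables is $O(\eta^2)$. Moreover $f_i(0)\ge c$, so the exceptional event of Step 2 is negligible. Formula (\ref{mills}) now yields
\[
Q(v)\simeq e^{-ab}\Psi(u)\,E[f_1(\omega_1)f_2(\omega_2)]
\simeq e^{-ab}\Psi(u)\,Ef_1(\omega_1)\,Ef_2(\omega_2).
\]
The same computation with $\beta\equiv0$ and $b=0$ gives $Q_1(u)\simeq\Psi(u)Ef_1(\omega_1)$, and similarly for $Q_2$. By (\ref{reduction}), $\Pi(u)\simeq e^{-ab}$.

Finally, this relation and (\ref{log}) imply $\delta_Z(u)=\delta_X(u)+\delta_Y(u)+O(1/u)$. Hence $a_Z=a+b$ and $\eta=O(\eta_0)$, which gives the stated remainder. $\square$

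\medskip
To state the remainder for continuous fields, we introduce a scale of rates.

\begin{condition}\label{C3}
For large $u$, the function $\varepsilon(u)$ is nonincreasing and tends to zero, $u\varepsilon(u)$ is nondecreasing, and $u\varepsilon(u)\ge\log u$.
\end{condition}

Call $X$ H\"older if $S$ is a bounded subset of a Euclidean space and $E(X(s)-X(s'))^2\le C|s-s'|^\gamma$ for some $\gamma>0$.

\begin{corollary}\label{Cor}
Under the assumptions of Theorem \ref{T1}, the following hold.

(i) If $X$ or $Y$ has continuous paths on a compact metric space, then $\Pi(u)\to1$.

(ii) If $\varepsilon$ satisfies Condition \ref{C3} and $P_X(u),P_Y(u)\le e^{Cu\varepsilon(u)}\Psi(u)$ for large $u$, then $\Pi(u)=1+O(\varepsilon^2(u))$.

(iii) If $X$ and $Y$ are H\"older, then $\Pi(u)=1+O(u^{-2}\log^2u)$.
\end{corollary}

\textbf{Proof.} In case (i), $a_Xa_Y=0$. In case (ii), use (\ref{log}) and $\varepsilon(u/2)\le2\varepsilon(u)$. For a H\"older field, $P_X(u)\le u^C\Psi(u)$ for large $u$ by \cite[Theorem 8.1]{book}, so (iii) follows from (ii). $\square$

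\subsection{Symmetric case.}

Call $Y$ symmetric if for each $t$ there is $t'$ with $Y(t')=-Y(t)$. This is the case of norms, and here Condition \ref{C2} can be removed.

\begin{theorem}\label{T2}
Let $X$ and $Y$ satisfy Condition \ref{C1}, and let $Y$ be symmetric. Then, as $u\to\infty$,
\[
P_Z(u)\sim e^{-a_Xa_Y}\,\frac{P(\sup|X|>u)\,P_Y(u)}{2\Psi(u)} .
\]
\end{theorem}

\textbf{Proof.} Identify $s$ with the vector $X(s)\in L^2$. By Sudakov's minoration, $S$ is totally bounded. Replacing $S$ by $S\cup(-S)$ changes neither $P_Z$ nor $a_X$. So let $S=-S$; we must show that $\Pi\to e^{-a_Xa_Y}/2$.

By (\ref{borell}), a fixed subset on which the variance stays away from $1$ contributes $o(\Psi(u))$ to $P_X$ and to $P_Z$. In particular, we may assume $|s|\ge1/2$ on $S$. Cover $S$ by $L$ sets of diameter at most $1/4$. On each of them the covariance is positive. Applying Theorem \ref{T1} to the pieces, we get for every fixed $E\subset S$,
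\begin{equation}\label{crude}
P_Z(E\times T;u)\le(L+o(1))P_X(E;u)P_Y(u)/\Psi(u)+o(\Psi(u)).
\end{equation}

Choose an orthogonal projection $\pi$ of finite rank $k$ with $|\pi s|\ge1/4$ on $S$. For $J\ge4k$, take unit vectors $e_1,\dots,e_J$ in its range, any $k$ of which form a basis. There is $\tau>0$ such that no $s\in S$ has $|\langle s,e_j\rangle|\le2\tau$ for $k$ different indices $j$. Put
\[
E_j=\{s\in S:|\langle s,e_j\rangle|\le\tau\},\qquad S_j=\{s\in S:\langle s,e_j\rangle>\tau\}.
\]
The probability that $X$ exceeds $u$ at two points more than $\tau$ apart is $o(\Psi(u))$. This follows from (\ref{borell}) applied to the midpoints, whose variances are at most $1-\tau^2/4$. Outside that event, excursions occur in at most $k-1$ of the sets $E_j$. Hence for each large $u$ there is $j=j(u)$ with $P_X(E_j;u)\le(k/J)P_X(u)$.

For this $j$, since $S_j$ and $-S_j$ are at least $2\tau$ apart,
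\[
(1-k/J)P_X(u)\le2P_X(S_j;u)\le(1+o(1))P_X(u).
\]
By the symmetry of $Y$,
\[
0\le P_Z(u)-P_Z(S_j\times T;u)\le P_Z(E_j\times T;u).
\]
Consider an index $j$ which equals $j(u)$ for arbitrarily large $u$. The first of these two displays shows that the restriction of $X$ to $S_j$ satisfies Condition \ref{C1} and has correction term $a_X$. It satisfies Condition \ref{C2} because $|s+s'|\ge2\tau$ on $S_j$. Theorem \ref{T1} for these finitely many restrictions, together with (\ref{crude}), gives
\[
\limsup_{u\to\infty}|\Pi(u)-e^{-a_Xa_Y}/2|\le(L+1)k/J .
\]
Let $J\to\infty$. $\square$

\section{Lower bounds.}

\textbf{The construction.} Let $\xi$ and $\xi_{ki}$ be independent standard normal variables. Given integers $n_k$ and numbers $u_k\ge1$ with $n_k\le u_k^2/2$, consider the cubes
\[
K_k=\Big\{\sqrt{1-n_k/u_k^2}\;\xi+u_k^{-1}\sum_{i=1}^{n_k}\pm\,\xi_{ki}\Big\},
\qquad K=\{\xi\}\cup\bigcup_{k\ge1}K_k .
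\]
All these variables have unit variance and nonnegative covariances. Put $X(0)=\xi$, and divide $[2^{-k},2^{1-k}]$ into $2^{n_k}$ equal intervals, one for each $w\in K_k$. On such an interval let $X$ equal $\xi$ at the ends, equal $w$ at the midpoint, and be linear on each half.

Then $R_X\ge0$ and $\sup X=\sup K$. We take $Y$ to be a copy of $X$. Regarding $Z$ as a bilinear form $Z(w,w')$, we have $\sup Z=\sup_{K\times K}Z$. Put $D_k=\max_{w\in K_k}|w-\xi|$, so that $ED_k\le2n_k/u_k$.

\begin{lemma}\label{L4}
Let $\xi,\xi_1,\xi_2,\dots$ be independent standard normal variables, let $\mu=\varphi(1)/\Phi(1)$, and put
\[
p_n(u)=P\Big(\sqrt{1-n/u^2}\;\xi+u^{-1}\sum_{i=1}^n|\xi_i|>u\Big).
\]
If $n\to\infty$ and $n=o(u)$, then
\[
p_n(u)=(2\Phi(1))^n\,\Psi(u)\,\big(1-(\mu^2/2+o(1))\,n^2/u^2\big).
\]
\end{lemma}

\textbf{Proof.} Let $N=\sqrt{1-n/u^2}\,\xi+u^{-1}\sum\xi_i$. By symmetry, $p_n(u)=2^nP(N>u,\ \xi_1>0,\dots,\xi_n>0)$. The joint density of $(N,\xi_1,\dots,\xi_n)$ at the point $N=x$, $\xi_i=x/u+w_i$ equals
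\[
(1-n/u^2)^{-1/2}\,\varphi(x)\prod_i\varphi(w_i)\,\exp\Big(-\frac{(\sum_iw_i)^2}{2(u^2-n)}\Big).
\]
Hence
\[
p_n(u)=(1-n/u^2)^{-1/2}\int_u^\infty\varphi(x)\,(2\Phi(x/u))^n\,
E\exp\Big(-\frac{\Sigma_x^2}{2(u^2-n)}\Big)dx,
\]
where $\Sigma_x$ is a sum of $n$ independent standard normal variables, each conditioned to exceed $-x/u$. Put $x=u+y/u$. Under the law $\varphi(x)dx/\Psi(u)$, the variable $y$ has tail at most $e^{-y}$. Uniformly in $y\ge0$,
\begin{gather*}
(2\Phi(x/u))^n=(2\Phi(1))^ne^{O(ny/u^2)},\\
E\Sigma_x^2=\mu^2n^2+O(n+n^2y/u^2),\qquad E\Sigma_x^4=O(n^4).
\end{gather*}
Use $|e^{-t}-1+t|\le t^2$ for $t\ge0$, and integrate. This gives the assertion, with an error term $O(n/u^2+n^4/u^4)=o(n^2/u^2)$. $\square$

\subsection{Continuous case.}

\begin{theorem}\label{T3}
Let $\varepsilon$ satisfy Condition \ref{C3}. There is a Gaussian process $X$ on $[0,1]$ with continuous paths, satisfying Conditions \ref{C1} and \ref{C2}, such that $P_X(u)\le e^{Cu\varepsilon(u)}\Psi(u)$ for large $u$ and, with $Y$ a copy of $X$,
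\[
\limsup_{u\to\infty}\frac{1-\Pi(u)}{\varepsilon^2(u)}>0 .
\]
For $\varepsilon(u)=u^{-1}\log u$ the process can be chosen H\"older.
\end{theorem}

\textbf{Proof.} Take $n_k=\lceil10u_k\varepsilon(u_k)\rceil$, and write $K^{(k)}=\{\xi\}\cup K_1\cup\dots\cup K_k$. Choose the increasing levels $u_k$ one after another, with $u_1$ large, so that
\[
u_k\ge2^{k+1},\qquad u_k\ge\operatorname{card}K^{(k-1)},\qquad
\frac{n_1}{u_1}\le\frac12,\qquad\frac{n_{k+1}}{u_{k+1}}\le\frac{n_k}{2u_k}.
\]
One more growth requirement is added below. Since $\sum ED_k\le2$, the paths are continuous and $E\sup|X|\le3$.

Let $u_k\le v<u_{k+1}$. By Condition \ref{C3},
\[
\operatorname{card}K^{(k)}\le u_k+2^{n_k}\le e^{Cv\varepsilon(v)},\qquad
\sum_{j>k}ED_j\le C\varepsilon(u_{k+1})\le C\varepsilon(v).
\]
Apply the union bound to $K^{(k)}$, and (\ref{borell}) to the rest of $K$. This proves the bound on $P_X$.

Next we remove the cubes with $j>k$ from $Z$. For $w\in K_j$, expand $w-\xi$ in the variables $\xi$ and $\xi_{ji}$. The absolute values of the coefficients do not depend on $w$, and their sum is at most $2n_j/u_j$. For a unit vector $e$, the field $Z(e,\cdot)$ is a copy of $X$. Therefore
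\[
E\sup_{w\in K_j,\,w'\in K}|Z(w-\xi,w')|\le6n_j/u_j .
\]
It follows that $\sup Z$ differs in $L^1$ from the maximum over $K^{(k)}\times K^{(k)}$ by at most $24n_{k+1}/u_{k+1}$. The latter maximum has a continuous distribution. So we may require $u_{k+1}$ to be so large that
\[
P_Z(u_k)\le P_Z(K^{(k)}\times K^{(k)};u_k)+\Psi(u_k).
\]

Now let $u=u_k$ and $n=n_k$. Two points of $K_k$ which differ in $d$ signs have correlation $1-2d/u^2$, and
\[
(1-2d_1/u^2)(1-2d_2/u^2)\ge1-2(d_1+d_2)/u^2 .
\]
By Slepian's inequality, $P_Z(K_k\times K_k;u)\le p_{2n}(u)$. The rest of $K^{(k)}\times K^{(k)}$ is covered by at most $2u$ sets of the form $\{w\}\times K$ or $K\times\{w\}$. Hence
\[
P_Z(u)\le p_{2n}(u)+3uP_X(u).
\]
Since $2\Phi(1)>e^{1/2}$ and $n\ge10\log u$, Lemma \ref{L4} gives $P_X(u)\ge p_n(u)\ge u^5\Psi(u)/2$ for large $k$. Using Lemma \ref{L4} again, we obtain
\[
\Pi(u)\le\frac{p_{2n}(u)\Psi(u)}{p_n^2(u)}+6u^{-4}=1-(\mu^2+o(1))\frac{n^2}{u^2}.
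\]
This proves the lower bound, because $n/u\ge10\varepsilon(u)$.

Finally let $\varepsilon(u)=u^{-1}\log u$. Then $2^{n_k}\le2u_k^7$, so the intervals used for $K_k$ have length $l_k\ge u_k^{-8}$. For $w\in K_k$,
\[
\|w-\xi\|_2\le2\sqrt{n_k}/u_k\le u_k^{-4/5}\le l_k^{1/10}.
\]
Since $X=\xi$ at the ends of every interval, $\|X(s)-X(s')\|_2\le4|s-s'|^{1/10}$ on $[0,1]$. $\square$

\medskip
Every bounded positive function $\varepsilon_0(u)\to0$ on $[3,\infty)$ has a majorant satisfying Condition \ref{C3}, namely
\[
\varepsilon(u)=\sup_{v\ge3}\min(1,v/u)\,(\varepsilon_0(v)+v^{-1}\log v).
\]
So the convergence in Corollary \ref{Cor}(i) can be arbitrarily slow.

\subsection{Discontinuous case.}

\begin{theorem}\label{T4}
For every $q\in(0,1)$ there is a Gaussian process $X$ on $[0,1]$ which satisfies Conditions \ref{C1} and \ref{C2}, is mean square continuous, has paths continuous on $(0,1]$, and for which $\Pi(u)\to q$ when $Y$ is a copy of $X$.
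\end{theorem}

\textbf{Proof.} Let $a>0$ be given by $e^{-a^2}=q$. Take $n_k=4^{k+k_0}$ with $k_0$ large, and $u_k=a^{-1}n_k\sqrt{2/\pi}$. Mean square continuity follows from $n_k/u_k^2\to0$. The variable $u_k^{-1}\sum_i|\xi_{ki}|$ has mean $a$ and variance at most $n_k/u_k^2$. Hence $\sum_kE|D_k-a|<\infty$, the process is bounded, and $\max K_k\to\xi+a$ a.s.

Put $\epsilon_k=\sum_{j>k}E|D_j-a|$. By (\ref{borell}), for every $k$ and all large $u$,
\[
\Psi(u-a)\le P_X(u)\le\Big(1+\sum_{j\le k}2^{n_j}\Big)\Psi(u)+\Psi(u-a-\epsilon_k).
\]
Thus $a_X=a$, and Theorem \ref{T1} gives $\Pi(u)\to e^{-a^2}$. $\square$

\section{Conclusion. Summary.}

For a product covariance with factors satisfying Condition \ref{C1}, the following has been proved.

1) If one factor satisfies Condition \ref{C2}, then $\Pi(u)\to e^{-a_Xa_Y}$. If one factor is symmetric, the corresponding formula of Theorem \ref{T2} holds without Condition \ref{C2}. In particular, (\ref{norm}) holds for every norm.

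2) The constant $e^{-a_Xa_Y}$ equals $1$ if one factor is continuous on a compact metric space. A single point of discontinuity in each factor can give it any value in $(0,1)$.

3) Under Conditions \ref{C2} and \ref{C3}, if both excursion probabilities are at most $e^{Cu\varepsilon(u)}\Psi(u)$, then the relative error in (\ref{product}) is $O(\varepsilon^2(u))$. For every such $\varepsilon$, some continuous pair attains this order along a sequence of levels. In the class of H\"older fields the optimal order is $u^{-2}\log^2u$.

These statements reduce the problem on a cylinder to its two factors and do not evaluate the factors themselves. They also do not cover covariances that are not products, which \cite{P} treats under its regularity conditions.

\end{document}
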